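# Watching the Counter: A Short Proof of the Cost-Balancing Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

**Problem definition:** A platform forms matches containing one agent of each type. Waiting costs are linear, and the cost of a match is a positive, non-increasing function of the queue lengths. The Cost-Balancing rule $CB_\alpha$ matches once that cost is at most $\alpha$ times the waiting cost incurred since the previous match. Liu, Zhang, and Zhang (2026) proved that the rule is $(1+\max\{\alpha,1/\alpha\})$-competitive on finite streams with equally many agents of each type.

**Methodology/results:** We give a short, self-contained proof of their theorem for every $\alpha>0$. One inequality between waiting costs replaces the nested case analysis of the original. The argument also proves more: the same factor bounds the cost incurred up to any fixed time, on any stream with finitely many arrivals in bounded intervals.

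**Managerial implications:** Within this model, the guarantee does not require the market to clear. With $\alpha=1$, the cost incurred to date never exceeds twice that of any other policy facing the same arrivals.

## 1. Introduction

A matching platform that postpones a match keeps its users waiting, but it may gain a thicker pool and a cheaper match. Liu, Zhang, and Zhang (2026) manage this trade-off with a single counter, which records the waiting cost incurred since the last match. Their Cost-Balancing (CB) rule matches when $\alpha$ times the counter covers the current matching cost. Their main theorem assumes linear waiting costs, matching costs that do not increase with the queue lengths, and a finite balanced stream. It bounds the cost of CB by $1+\max\{\alpha,1/\alpha\}$ times the offline optimum.

Their proof, the only earlier one we know, studies the instants at which CB matches. It first asks whether the corresponding offline match came earlier. If it did, the proof asks whether a timer or an arrival triggered CB. For an arrival, it reconstructs the preceding state, shows that this state was feasible, and applies a tie-breaking convention.

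We study the time between matches instead. Suppose that CB is waiting to make its $k$-th match and that a competing policy pays $p_k$ for its own $k$-th match. If the counter is above $p_k/\alpha$, the competitor cannot have made that match yet. Otherwise CB would have an equally good price available and would already have taken it. So once the counter passes $p_k/\alpha$, the competitor pays for waiting at least as fast as CB does. Summing over $k$ gives the theorem.

### Our Contributions

1. We prove the main theorem of Liu et al. (2026), under the same assumptions and with the same constant, from one inequality that holds for every $k$. The proof does not classify matches and uses no outside result.

2. The same proof removes the requirements that the stream be finite and balanced, provided that both policies are charged up to a common horizon. It also covers any fixed consumption vector and any nonnegative, non-decreasing waiting-cost rate.

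3. We shorten their proof that no deterministic online policy guarantees a factor below $2$ over all monotone matching costs.

Section 2 discusses earlier work, and Section 3 states the model and the theorem. Section 4 proves the upper and lower bounds. Section 5 records the extensions, and Section 6 concludes.

## 2. Literature Review

### 2.1. Cost Balancing in Dynamic Matching

The model, the algorithm, the bound on balanced instances, the lower bound of $2$, and the fixed-consumption extension are due to Liu et al. (2026). We keep their idea of pairing the $k$-th matches of two policies, along with the two comparisons of queue vectors that this pairing allows. What changes is how the cost is divided. They charge the whole cost of each CB match either to offline waiting or to an offline match. We cut the waiting cost before each match at a fixed level of the counter.

### 2.2. Balancing Rules in Online Optimization

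Waiting until the accumulated cost equals the price of acting is the break-even rule of rent-or-buy problems (Karlin et al. 1988). Related rules achieve a factor of $2$ in TCP acknowledgment (Dooly et al. 2001) and in stochastic inventory control (Levi et al. 2007).

The analysis closest to ours in outline is that of Bhimaraju, Etesami, and Varshney (2023, Theorem 2) for online batching. They bound online waiting by offline waiting plus a multiple of the offline processing cost, and then use the trigger to bound the total cost. We follow the same two steps. Their rule serves the entire queue at a subadditive cost, whereas CB removes one tuple at a price set by the whole pool. We prove the waiting-cost bound for CB directly.

## 3. Model, Algorithm, and Main Results

### 3.1. The Multi-sided Matching Problem

Agents of $N\ge2$ types arrive at an initially empty system. The vector $\mathbf A(t)\in\mathbb Z_+^N$ counts the arrivals in $[0,t]$. The stream is arbitrary, except that every bounded interval contains finitely many arrivals. We write $\succeq$ for the componentwise order and $\mathbf 1$ for the all-ones vector.

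A match removes one agent of each type. It is feasible when the pool, meaning the vector of queue lengths, lies in $\mathcal F=\{\mathbf x\in\mathbb Z_+^N:\mathbf x\succeq\mathbf 1\}$. Simultaneous events are handled one by one, so a policy may match between two arrivals that share a time.

For a policy $\pi$, online or offline, let $R^\pi(t)$ count its matches in $[0,t]$. Let $\mathbf X^\pi(t)$ be its pool at time $t$, and let $\mathbf Y_k^\pi\in\mathcal F$ be the pool from which it makes its $k$-th match. Counting agents gives

$$
\mathbf X^\pi(t)=\mathbf A(t)-R^\pi(t)\mathbf 1,
\qquad
\mathbf Y_k^\pi\preceq \mathbf A(t)-(k-1)\mathbf 1\quad\text{whenever }R^\pi(t)\ge k.
\tag{1}
$$

**Assumption 1.** A match made from the pool $\mathbf x\in\mathcal F$ costs $f(\mathbf x)\in(0,\infty)$, where $f(\mathbf x)\le f(\mathbf y)$ whenever $\mathbf x\succeq\mathbf y$ and $\mathbf y\in\mathcal F$.

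Waiting cost accrues at rate $w(\mathbf x)=\sum_i c_ix_i$, with every $c_i>0$. The waiting, matching, and total costs of $\pi$ up to time $T$ are

$$
H_T^\pi=\int_0^T w(\mathbf X^\pi(t))\,dt,
\qquad
M_T^\pi=\sum_{k=1}^{R^\pi(T)}f(\mathbf Y_k^\pi),
\qquad
J_T^\pi=H_T^\pi+M_T^\pi .
$$

There is no terminal penalty for agents still present at $T$.

A finite stream is *balanced* if it contains equally many agents of each type. On such a stream the total cost is $J^\pi=\lim_{T\to\infty}J_T^\pi$. This agrees with the definition of Liu et al. (2026): it is the cost up to the last match if $\pi$ clears every agent, and it is infinite otherwise. The offline optimum is $J^{OPT}=\inf_\pi J^\pi$.

### 3.2. The Cost-Balancing Algorithm

Fix $\alpha>0$. The policy $CB_\alpha$ keeps a counter $W$, equal to its waiting cost since its last match, or since time $0$ before its first match.

> As soon as the pool $\mathbf x$ is feasible and $f(\mathbf x)\le\alpha W$, make one match and reset $W$ to zero.

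The test is applied after each arrival and, by means of a timer, between arrivals. Liu et al. (2026) give the timer priority over a simultaneous arrival. We use only two immediate consequences of the rule, and neither depends on that priority.

- **(P1)** Each match costs at most $\alpha$ times the counter just before it is reset.
- **(P2)** At a time with no arrival and no CB match, if the pool $\mathbf x$ is feasible, then $\alpha W\le f(\mathbf x)$.

### 3.3. Main Result

**Theorem 1.** *In the model of Section 3.1, let Assumption 1 hold and let $\alpha>0$. For every arrival stream, every policy $\pi$, and every $T\ge0$,*

$$
J_T^{CB_\alpha}\le(1+\alpha)H_T^\pi+\Bigl(1+\frac1\alpha\Bigr)M_T^\pi .
\tag{2}
$$

*Consequently, on every finite balanced stream,*

$$
J^{CB_\alpha}\le\Bigl(1+\max\Bigl\{\alpha,\frac1\alpha\Bigr\}\Bigr)J^{OPT},
\tag{3}
$$

*and in particular $J^{CB_1}\le2J^{OPT}$.*

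Inequality (3) is Theorem 1 of Liu et al. (2026).

## 4. Competitive Ratio Analysis

### 4.1. Proof of the Main Theorem

*Proof of Theorem 1.* Quantities without a superscript refer to $CB_\alpha$. Let $t_1\le\dots\le t_n$ be its match times in $[0,T]$, and put $t_0=0$ and $t_{n+1}=T$. Fix $k\in\{1,\dots,n+1\}$. On $I_k=(t_{k-1},t_k)$, its pool and counter are

$$
\mathbf X(t)=\mathbf A(t)-(k-1)\mathbf 1,
\qquad
W(t)=\int_{t_{k-1}}^t w(\mathbf X(s))\,ds .
$$

Let $p_k=f(\mathbf Y_k^\pi)$ if $R^\pi(T)\ge k$, and let $p_k=0$ otherwise.

Take a non-arrival time $t\in I_k$ with $W(t)>p_k/\alpha$. If $R^\pi(t)\ge k$, then (1) would give $\mathbf X(t)\succeq\mathbf Y_k^\pi$. The pool $\mathbf X(t)$ would then be feasible with $f(\mathbf X(t))\le p_k<\alpha W(t)$, contrary to (P2). Hence $R^\pi(t)\le k-1$, and so $w(\mathbf X(t))\le w(\mathbf X^\pi(t))$.

On the initial part of $I_k$, where $W\le p_k/\alpha$, CB accumulates waiting cost at most $p_k/\alpha$. On the rest, the bound just proved holds at all but finitely many times. Therefore

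$$
\int_{I_k}w(\mathbf X(t))\,dt\;\le\;\frac{p_k}{\alpha}+\int_{I_k}w(\mathbf X^\pi(t))\,dt .
\tag{4}
$$

Summing over $k$ gives $H_T\le M_T^\pi/\alpha+H_T^\pi$, while (P1) gives $J_T\le(1+\alpha)H_T$. Together these prove (2). For (3), bound both coefficients in (2) by the larger one, let $T\to\infty$, and take the infimum over $\pi$. ∎

**Remark 1.** The table shows what becomes of the steps in Section 5.1 of Liu et al. (2026).

| Step in the original proof | In the proof above |
|---|---|
| Partition the matches by which policy acts first, with a separate charge for each class | Inequality (4) holds for every $k$ |
| Compare the prices that the two policies pay | CB's payments enter only through (P1) |
| Separate timer-triggered from arrival-triggered matches | The policies are compared only between CB's events |
| Introduce the state before a triggering arrival and prove it feasible | No such state is needed |
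| Use the priority of timers over arrivals | Ties do not affect the integrals |

### 4.2. Optimality of the Factor 2

The matching lower bound also has a short proof, independent of Theorem 1. We use the two-level cost function and the adaptive arrivals of Liu et al. (2026, Section 5.3). Averaging over several offline policies is a standard device (see Manasse et al. 1990), and they apply it to two ways of pairing consecutive tuples. We compare with a policy that never waits and a policy that keeps one tuple in reserve. This choice removes their early-stopping rule and its separate analysis.

**Proposition 1** (Liu et al. 2026)**.** *For every deterministic online policy $\pi$ and every $\eta>0$, there are a function $f$ satisfying Assumption 1 and a nonempty finite balanced stream on which $J^\pi\ge(2-\eta)J^{OPT}$.*

*Proof.* Choose the time unit so that $w(\mathbf 1)=1$, and fix an integer $K\ge2$. Let $f(\mathbf x)=1$ if $\min_i x_i=1$, and let $f(\mathbf x)=1/K$ if $\min_i x_i\ge2$.

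Release one complete tuple at time $0$, and release another $1/K$ time units after each of the first $K-1$ matches of $\pi$. If $\pi$ leaves some tuple unmatched forever, the stream ends there and $J^\pi=\infty$. Otherwise each of its $K$ matches costs $1$. Writing $D$ for its total waiting cost, we have $J^\pi=K+D$, and the last tuple arrives by time $D+1$.

Consider two offline policies on this stream. The first matches every tuple on arrival and pays $K$. The second holds the first tuple in reserve, matches each later tuple on arrival at cost $1/K$, and clears the reserve at the last arrival time. It pays at most $D+1$ for waiting and at most $2$ for matching. Since $J^\pi\ge K$,

$$
2J^{OPT}\le K+D+3=J^\pi+3\le\Bigl(1+\frac3K\Bigr)J^\pi .
$$

Taking $K$ large proves the claim. ∎

## 5. Beyond Complete Tuples and Linear Waiting Costs

Suppose that every match consumes a fixed vector $\mathbf r$ of positive integers, so that the feasible pools are $\{\mathbf x:\mathbf x\succeq\mathbf r\}$. The CB rule is otherwise unchanged.

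**Corollary 1.** *Let $f$ be positive, finite, and non-increasing on the feasible pools. Let $w:\mathbb Z_+^N\to[0,\infty)$ be non-decreasing. Fix $\alpha>0$ and put $\rho=1+\max\{\alpha,1/\alpha\}$. For every stream with finitely many arrivals in bounded intervals and every policy $\pi$, inequality (2) holds for all $T\ge0$, and*

$$
\limsup_{T\to\infty}\frac{J_T^{CB_\alpha}}{T}\le\rho\,\limsup_{T\to\infty}\frac{J_T^\pi}{T}.
$$

*If, in addition, $w$ is linear with positive coefficients and the total arrival vector is $K\mathbf r$ for an integer $K$, then $J^{CB_\alpha}\le\rho J^{OPT}$.*

*Proof.* Replace $\mathbf 1$ by $\mathbf r$ in (1) and in the proof of Theorem 1. The feasible set is still closed upward, and the proof of (2) uses only that $w$ is nonnegative and non-decreasing. Thus (2) holds, and $J_T^{CB_\alpha}\le\rho J_T^\pi$ for every $T$. Dividing by $T$ and taking upper limits gives the displayed bound. Letting $T\to\infty$ without dividing, and then taking the infimum over $\pi$, gives the last assertion. ∎

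The last assertion is the upper bound in Section 6 of Liu et al. (2026).

## 6. Conclusion

The Cost-Balancing guarantee follows from inequality (4): while CB waits for its $k$-th match, its waiting cost exceeds a competitor's by at most $1/\alpha$ times the competitor's $k$-th matching cost. This comparison does not refer to the end of the stream, which is why the guarantee holds at every horizon.

Like the original proof, ours needs a policy's pool to be determined by the arrivals and by the number of matches it has made. It therefore does not cover abandonment or matches of variable size.
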